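# A SHORT PROOF OF VOGEL'S MINIMAX THEOREM FOR THE APPROXIMATE LOSS OF A TWO ARMED BANDIT DESIGN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let two experiments have the outcomes 1 and 0, with unknown success probabilities $p$ and $q$. In all, $n$ independent trials are to be made, and the expected number of successes should be as large as possible. A simple plan is to perform the experiments in pairs until one of them leads by $\alpha$ successes, and to give all remaining trials to the leader. The problem is how to choose $\alpha$.

Robbins [6] treats the allocation problem without restricting the plan; see also Fabius and van Zwet [4]. Vogel [7] studies the plan just described and derives an approximation $M$ to its loss. His main result ([7], Theorems 2 and 3) is that, if $n \ge 4$ and $\alpha$ is a continuous variable, then $M$ has a saddle-point, and that at this point $\alpha n^{-1/2} \to 0.292\cdots$. He applies this in [8]. Anscombe [1] and Colton [3] consider such plans for medical trials with normal responses, and Bather and Simons [2] study the minimax risk of two-stage procedures.

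Our aim is a simpler proof of Vogel's two theorems. The only earlier proof known to us is his own. He first solves the two stationarity equations, by an elimination and the intersection of two implicitly defined curves. To recognize the solution as a saddle-point he needs $\alpha > \frac12$. He therefore examines how the intersection moves with $n$, deduces that $\alpha$ increases, and settles the case $n = 4$ by a numerical computation.

All of this can be avoided by starting at $\alpha = \frac12$, where the loss reduces to a quadratic polynomial, and following nature's best reply as $\alpha$ grows. At first the experimenter would gain by raising $\alpha$, and later he would gain by lowering it. The saddle-point lies in between. The minimax theorem thus needs no elimination, no comparison of different $n$ and no numerical solution of an equation. The asymptotic formulas then take a few lines.

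We keep two ideas from [7]: the reduction to $p + q = 1$, and the observation that for $\alpha \ge \frac12$ each partial derivative changes sign at most once. Both are proved here. Finding a saddle-point through best replies is a familiar device of game theory (compare Kakutani [5]), and in our case it requires only the intermediate value theorem.

Section 2 defines $M$ and gives two lemmas. The theorems are proved in Section 3. Section 4, which is not needed for them, treats Vogel's example with normal outcomes.

**2. The approximate loss-function.** Let $0 < p, q < 1$, $\sigma = \max(p,q)$, $\tau = \min(p,q)$ and $u = \sigma(1-\tau)/(\tau(1-\sigma))$. The loss of a plan is $n\sigma$ minus the expected number of successes. Vogel's approximation to it is

$$
M(\alpha,\sigma,\tau) = \frac{n(\sigma-\tau)}{u^\alpha+1} + \alpha\left(\frac{u^\alpha-1}{u^\alpha+1}\right)^2, \tag{2.1}
$$

where $\alpha$ is real and $0 < \alpha \le n/2$. The theorems concern this function and not the exact loss, so we take (2.1) as a definition.

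If $\sigma = \tau$, then $M = 0$. If $\sigma > \tau$, we put

$$
\theta = \tfrac14 \ln u > 0, \qquad y = 2\alpha\theta, \qquad d = \tanh\theta, \qquad t = \tanh y,
$$

so that $M = \frac12 n(\sigma-\tau)(1-t) + \alpha t^2$. Let

$$
F(\alpha,\theta) = \tfrac12\, n d(1-t) + \alpha t^2 .
$$

LEMMA 1: *For $\sigma > \tau$ we have $M(\alpha,\sigma,\tau) \le F(\alpha,\theta)$, with equality if and only if $\sigma + \tau = 1$.*

PROOF: Let $r = \sigma(1-\tau)$ and $s = \tau(1-\sigma)$. Then $d = (\sqrt r - \sqrt s)/(\sqrt r + \sqrt s)$, and hence $\sigma - \tau = r - s = d(\sqrt r + \sqrt s)^2$. By the inequality of the arithmetic and geometric means,

$$
\sqrt r + \sqrt s \le \tfrac12(\sigma + 1 - \tau) + \tfrac12(\tau + 1 - \sigma) = 1,
$$

with equality exactly when $\sigma + \tau = 1$. This gives the lemma.

Differentiating $F$, we find

$$
\frac{\partial F}{\partial\alpha} = \theta(1-t^2)P, \qquad P = 4\alpha t - nd + \frac{\sinh^2 y}{\theta}, \tag{2.2}
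$$

$$
\frac{\partial F}{\partial\theta} = \alpha(1-t^2)Q, \qquad Q = 4\alpha t - nd + \frac{n(1-d^2)}{2\alpha(1+t)}. \tag{2.3}
$$

LEMMA 2: *For fixed $\theta$, $P$ is strictly increasing in $\alpha > 0$. For fixed $\alpha \ge \frac12$, $Q/t$ decreases strictly from $+\infty$ to $4\alpha - n$ as $\theta$ goes from $0$ to $\infty$.*

PROOF: The first assertion is evident from (2.2). For the second, write

$$
\frac Qt = 4\alpha - n\,\frac dt + \frac{n(1-d^2)}{2\alpha t(1+t)} .
$$

The last term decreases strictly from $+\infty$ to $0$. As $y \ge \theta$, the ratio $d/t$ lies in $(0,1]$, and it tends to $1$ for $\theta \to \infty$. It is nondecreasing, because $z/\sinh z$ is decreasing and so

$$
\theta\,\frac{\partial}{\partial\theta}\ln\frac dt = \frac{2\theta}{\sinh 2\theta} - \frac{2y}{\sinh 2y} \ge 0 .
$$

The second assertion follows.

**3. The minimax theorem and the limit of the saddle-point.** The next two statements are Theorems 2 and 3 of [7], with uniqueness made explicit.

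THEOREM 1: *Let $n \ge 4$. There is exactly one point $(\alpha_n,\sigma_n,\tau_n)$ such that*

$$
M(\alpha_n,\sigma,\tau) \le M(\alpha_n,\sigma_n,\tau_n) \le M(\alpha,\sigma_n,\tau_n) \tag{3.1}
$$

*for all real $\alpha$ in $(0, n/2]$ and all $0 < \tau \le \sigma < 1$. In particular,*

$$
\min_\alpha\, \sup_{\sigma,\tau} M(\alpha,\sigma,\tau) = \max_{\sigma,\tau}\, \inf_\alpha M(\alpha,\sigma,\tau).
$$

THEOREM 2: *Let $u_n$ be the value of $u$ at $(\sigma_n,\tau_n)$. As $n \to \infty$,*

$$
n^{-1/2}\alpha_n \to a, \qquad n^{1/2}(\sigma_n - \tau_n) \to m, \qquad \sigma_n, \tau_n \to \tfrac12, \qquad u_n^{\alpha_n} \to c .
$$

*Here $c = 9.061\cdots$ is the only root greater than $1$ of*

$$
\frac{c+1}{c\ln c} + \frac{4}{c-1} = 1, \tag{3.2}
$$

*and*

$$
m = \left(\frac{c-1}{c+1}\ln c + \frac{(c-1)^2}{4c}\right)^{1/2} = 1.886\cdots, \qquad a = \frac{\ln c}{4m} = 0.292\cdots. \tag{3.3}
$$

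(In [7], $m$ is rounded to $1.89$.)

PROOF: Steps (i)–(iii) give Theorem 1, and step (iv) gives Theorem 2.

(i) Define $b > 0$ by $4b + 4b^2 = n$. Then $\frac12 < b < n/4$. By Lemma 2, for each $\alpha$ in $[\frac12, b]$ the function $Q$ has exactly one zero $\theta(\alpha)$, at which it passes from positive to negative values. So $\theta(\alpha)$ is the only maximum point of $F(\alpha,\cdot)$. It is continuous in $\alpha$, since strict inequalities $Q(\alpha,\theta') > 0 > Q(\alpha,\theta'')$ persist under small changes of $\alpha$.

(ii) We look at the sign of $P$ at the two ends of the curve $(\alpha,\theta(\alpha))$.

For $\alpha = \frac12$ we have $y = \theta$, $t = d$ and $Q = n - (2n-2)d$. On the curve, therefore, $d = n/(2n-2) \le \frac23$. As $\theta > d$,

$$
\frac Pd = 2 - n + \frac{d}{\theta(1-d^2)} < 2 - 4 + \frac95 < 0 .
$$

For $\alpha = b$ we have $t \ge d$ and $\sinh^2 y > y^2 = 4b^2\theta^2 > 4b^2\theta d$, so that

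$$
\frac Pd > 4b - n + 4b^2 = 0 .
$$

Hence $P = Q = 0$ at some point $(\alpha_n,\theta_n)$ of the curve, with $\frac12 < \alpha_n < b$.

(iii) By (i), $\theta_n$ is the only maximum point of $F(\alpha_n,\cdot)$. By (2.2) and Lemma 2, $\alpha_n$ is the only minimum point of $F(\cdot,\theta_n)$. Put $\sigma_n = 1 - \tau_n = \frac12(1 + \tanh\theta_n)$, so that $u_n = e^{4\theta_n}$. For $\sigma > \tau$, Lemma 1 gives

$$
M(\alpha_n,\sigma,\tau) \le F(\alpha_n,\theta) \le F(\alpha_n,\theta_n) \le F(\alpha,\theta_n) = M(\alpha,\sigma_n,\tau_n).
$$

The middle term equals $M(\alpha_n,\sigma_n,\tau_n)$. It is positive, which covers the case $\sigma = \tau$. Thus (3.1) holds. Its first inequality is strict unless $(\sigma,\tau) = (\sigma_n,\tau_n)$, and its second is strict unless $\alpha = \alpha_n$. So $\alpha_n$ is the only minimax choice and $(\sigma_n,\tau_n)$ is the only maximin choice, and there is no other saddle-point.

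(iv) At the saddle-point, the equations $P = 0$ and $P = Q$ read

$$
n\theta d = 2yt + \sinh^2 y, \qquad n\theta^2(1-d^2) = y(1+t)\sinh^2 y . \tag{3.4}
$$

Their quotient is

$$
\frac{\sinh 2\theta}{2\theta} = R(y), \qquad\text{where}\quad R(y) = \frac{1}{1+\tanh y}\left(\frac1y + \frac{4}{\sinh 2y}\right). \tag{3.5}
$$

(This is equation (4.5) of [7] in our variables.) The function $R$ is continuous and decreases strictly from $\infty$ to $0$. Define $y_0$ by $R(y_0) = 1$, and write $y_n = 2\alpha_n\theta_n$.

The left side of (3.5) exceeds $1$, so $y_n < y_0$. By (3.4), $n\theta_n\tanh\theta_n$ is then bounded, so $\theta_n \to 0$. Now (3.5) gives $y_n \to y_0$, and (3.4) gives

$$
n^{1/2}\theta_n \to m = (2y_0\tanh y_0 + \sinh^2 y_0)^{1/2}.
$$

It follows that $\sigma_n, \tau_n \to \frac12$ and

$$
n^{1/2}(\sigma_n - \tau_n) = n^{1/2}\tanh\theta_n \to m, \qquad
\frac{\alpha_n}{n^{1/2}} = \frac{y_n}{2n^{1/2}\theta_n} \to \frac{y_0}{2m}, \qquad
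u_n^{\alpha_n} = e^{2y_n} \to e^{2y_0}.
$$

With $c = e^{2y_0}$, the equation $R(y_0) = 1$ becomes (3.2), and $m$ and $y_0/(2m)$ take the form (3.3). The left side of (3.2) is $1.00001\cdots$ at $9.061$ and $0.99992\cdots$ at $9.062$, which yields the stated decimals. Both theorems are now established.

**4. Normal outcomes.** For normal outcomes with variance $1$ whose means differ by $\eta > 0$, the approximate loss in Section 6 of [7] is

$$
L(\alpha,\eta) = \frac{n\eta}{e^{\alpha\eta}+1} + \alpha\tanh^2\frac{\alpha\eta}{2}.
$$

Vogel obtains the minimax choice $\alpha = 0.584\,n^{1/2}$ by comparison with the limit of the binomial case; for this model see also Colton [3]. The formulas above give it directly.

With $\theta = \eta/4$, the function $L$ is $F$ with $4n$ in place of $n$ and $\theta$ in place of $d$. Formulas (2.2), (2.3) and (3.4) hold with the same changes, except that the factor $1 - d^2$ is replaced by $1$. As before, $P$ is strictly increasing in $\alpha$. Since $\theta/t$ is increasing in $\theta$, the function $Q/t$ is now strictly decreasing for every $\alpha > 0$. Any solution of (3.4) is therefore a saddle-point. But (3.4) now says precisely that $R(y) = 1$ and $4n\theta^2 = m^2$. Hence $L$ has the saddle-point

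$$
\alpha = 2a\,n^{1/2}, \qquad \eta = 2m\,n^{-1/2},
$$

and this $\alpha$ lies in the range $(0, n/2]$ for every $n \ge 2$.
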